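# A Short Proof of the Futility of Dynamics in Robust Mechanism Design

Claude

*Autonomous unpublished manuscript*

## A Model and Statement of Theorem 1

Balseiro, Kim and Russo (2021) showed that repeating a single-round mechanism is enough to minimize worst-case regret, provided that point-mass distributions are possible and the benchmark satisfies a convexity condition. We derive all three parts of their Theorem 1, under the same two assumptions, from one lemma that transfers a mechanism between any two horizons. The lemma gives the lower bound, the upper bound and the scaling of the benchmark together, so incentives have to be checked only once.

This section states the theorem as it is proved in their electronic companion. Section B proves it without using any of their results. Section C compares the proof with earlier work.

### A.1 Model

Let $\Theta$ be a set of shocks and $\Omega$ a set of outcomes. In a round with shock $\theta$ and outcome $\omega$, the principal receives $u(\theta,\omega)$ and the agent receives $v(\theta,\omega)$. There is a no-interaction outcome $\emptyset\in\Omega$ with $v(\cdot,\emptyset)=0$. The shocks $\theta_1,\theta_2,\dots$ are i.i.d. with a distribution $F$ that only the agent knows. The principal knows that $F$ lies in a class $\mathcal F\subseteq\Delta(\Theta)$.

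An *$n$-round mechanism* $A$ consists of message spaces, decision rules $\pi$, and a recommended agent strategy $\sigma$. In Round 0 the agent sends a message $m_0$. He may always send $\mathsf{QUIT}$, which makes every outcome $\emptyset$. Otherwise, in each Round $t=1,\dots,n$, he privately observes $\theta_t$ and sends $m_t$. The outcome is
$$\omega_t=\pi_t(m_t,h_t,z_t),\qquad\text{where } h_t=(m_{0:t-1},\omega_{1:t-1}).$$
A strategy chooses $m_t$ as a function of $(F,\theta_{1:t},h_t,y_t)$. The random seeds $y_t$ and $z_t$ are independent of one another and of the shocks.

The mechanism is *incentive compatible* if, for every $F\in\Delta(\Theta)$, the strategy $\sigma$ maximizes $\sum_t\mathbb E[v(\theta_t,\omega_t)]$ among all strategies. Let $\mathcal A_n$ be the set of incentive compatible $n$-round mechanisms. With the agent following the recommendation, define
$$
\begin{aligned}
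\mathrm{PrincipalUtility}(A,F,n)&=\textstyle\sum_{t=1}^n\mathbb E[u(\theta_t,\omega_t)],\\
\mathrm{OPT}(F,n)&=\sup_{A\in\mathcal A_n}\mathrm{PrincipalUtility}(A,F,n),\\
\mathrm{Regret}(A,F,n)&=\mathrm{OPT}(F,n)-\mathrm{PrincipalUtility}(A,F,n).
\end{aligned}
$$
As in the companion, all maps are understood to be measurable, and the expectations and differences above to be well defined.

A *single-round direct mechanism* $S$ is given by a rule that maps a message $m\in\Theta\cup\{\mathsf{PASS}\}$ and a seed to an outcome, with $\mathsf{PASS}$ always giving $\emptyset$. Its repetition $S^{\times k}$ offers $\mathsf{CONTINUE}$ or $\mathsf{QUIT}$ in Round 0, and then applies the rule with a fresh seed in each of $k$ rounds. It recommends continuing and sending $m_t=\theta_t$. We identify $S$ with $S^{\times1}$. The single-round direct mechanisms that belong to $\mathcal A_1$ are called *direct IC/IR mechanisms*, and their set is denoted by $\mathcal S^{\times1}$.

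### A.2 Statement

Fix a horizon $T\ge1$, and let $\delta_\theta$ be the point mass at $\theta$.

**Assumption 1.** $\delta_\theta\in\mathcal F$ for every $\theta\in\Theta$.

**Assumption 2.** $\mathrm{OPT}(F,T)\le\mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,T)]$ for every $F\in\mathcal F$.

The multi-round and single-round problems have objectives
$$R(A)=\sup_{F\in\mathcal F}\mathrm{Regret}(A,F,T)\qquad\text{and}\qquad r(S)=\sup_{\theta\in\Theta}\mathrm{Regret}(S,\delta_\theta,1).$$
Their values are $\mathrm{Regret}(T)=\inf_{A\in\mathcal A_T}R(A)$ and $r^*=\inf_{S\in\mathcal S^{\times1}}r(S)$.

**Theorem 1** (Balseiro et al. 2021). *Under Assumptions 1 and 2, the following hold:*

1. $\mathrm{Regret}(T)=T\cdot r^*$.
2. *If $\epsilon\ge0$ and $S\in\mathcal S^{\times1}$ satisfies $r(S)\le r^*+\epsilon/T$, then $S^{\times T}\in\mathcal A_T$ and $R(S^{\times T})\le\mathrm{Regret}(T)+\epsilon$.*
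3. *$R$ attains its infimum on $\mathcal A_T$ if and only if $r$ attains its infimum on $\mathcal S^{\times1}$.*

## B Proofs for Section A

The only tool is the following lemma, which needs neither assumption. We apply it in Section B.1 and prove it in Section B.2.

**Lemma 1.** *For every $n\ge1$ and $A\in\mathcal A_n$, there is a single-round direct mechanism $\bar A$ such that, for every $k\ge1$, we have $\bar A^{\times k}\in\mathcal A_k$ and*
$$
\frac1k\,\mathrm{PrincipalUtility}(\bar A^{\times k},F,k)=\mathbb E_{\theta\sim F}\Big[\frac1n\,\mathrm{PrincipalUtility}(A,\delta_\theta,n)\Big]\quad\text{for all }F\in\Delta(\Theta).\tag{B-1}
$$
*If $A\in\mathcal S^{\times1}$, we may take $\bar A=A$.*

### B.1 Proof of Theorem 1

By (B-1) with $F=\delta_\theta$, any per-round utility that the principal can earn against $\delta_\theta$ in $n$ rounds can also be earned in $k$ rounds. Since $n$ and $k$ can be exchanged, the set of such utilities is the same for all horizons. Taking its supremum gives
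$$\mathrm{OPT}(\delta_\theta,T)=T\cdot\mathrm{OPT}(\delta_\theta,1).\tag{B-2}$$

For $A\in\mathcal A_T$, apply the lemma with $(n,k)=(T,1)$. Then $\bar A\in\mathcal S^{\times1}$, and (B-1), (B-2) and Assumption 1 give
$$T\cdot r(\bar A)=\sup_{\theta\in\Theta}\mathrm{Regret}(A,\delta_\theta,T)\le R(A).\tag{B-3}$$

For $S\in\mathcal S^{\times1}$, apply it with $(n,k)=(1,T)$. Then $S^{\times T}\in\mathcal A_T$, and Assumption 2, (B-1) and (B-2) give
$$
\begin{aligned}
R(S^{\times T})&\le\sup_{F\in\mathcal F}\mathbb E_{\theta\sim F}\big[\mathrm{OPT}(\delta_\theta,T)-T\cdot\mathrm{PrincipalUtility}(S,\delta_\theta,1)\big]\\
&=T\cdot\sup_{F\in\mathcal F}\mathbb E_{\theta\sim F}[\mathrm{Regret}(S,\delta_\theta,1)]\;\le\;T\cdot r(S).
\end{aligned}\tag{B-4}
$$

**Part 1):** Inequality (B-3) gives $T r^*\le\mathrm{Regret}(T)$, and (B-4) gives the reverse inequality.

**Part 2):** By (B-4) and Part 1, $R(S^{\times T})\le Tr^*+\epsilon=\mathrm{Regret}(T)+\epsilon$.

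**Part 3):** If $S$ minimizes $r$, then $S^{\times T}$ minimizes $R$, by Part 2 with $\epsilon=0$. If $A$ minimizes $R$, then $T\,r(\bar A)\le R(A)=Tr^*$ by (B-3) and Part 1, so $\bar A$ minimizes $r$. $\square$

### B.2 Proof of Lemma 1

Let $\sigma$ be the strategy recommended by $A$. To each message $m\in\Theta\cup\{\mathsf{PASS}\}$ we attach a strategy $\sigma^m$ for $A$:

- $\sigma^{\mathsf{PASS}}$ quits in Round 0.
- For $\theta\in\Theta$, $\sigma^\theta$ runs $\sigma$ with $\delta_\theta$ in place of the distribution and $\theta$ in place of every shock.

Neither $\sigma^m$ nor the decision rules look at the true distribution or shocks. Hence the outcomes $\omega^m_1,\dots,\omega^m_n$ that they produce are functions of $m$ and the seeds alone.

On message $m$, let $\bar A$ draw these seeds and an independent uniform index $\tau\in\{1,\dots,n\}$, and return $\omega^m_\tau$. The message $\mathsf{PASS}$ returns $\emptyset$, so $\bar A$ is a single-round direct mechanism. If $A\in\mathcal S^{\times1}$, then $\omega^m_1$ is the outcome of $A$ on message $m$, so $\bar A=A$.

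For $g\in\{u,v\}$, put
$$W_g(\theta,m)=\sum_{s=1}^n\mathbb E[g(\theta,\omega^m_s)]=n\cdot\mathbb E[g(\theta,\omega^m_\tau)].$$
This is the total expected utility in $A$, of the principal or the agent respectively, when the distribution is $\delta_\theta$ and the agent plays $\sigma^m$. Under $\delta_\theta$, the strategy $\sigma^\theta$ plays exactly as $\sigma$ does, and $\sigma$ is optimal for the agent. Therefore, for all $\theta$ and $m$,
$$W_u(\theta,\theta)=\mathrm{PrincipalUtility}(A,\delta_\theta,n)\qquad\text{and}\qquad W_v(\theta,m)\le W_v(\theta,\theta).\tag{B-5}$$

Now let an agent with any distribution $F$ play any strategy in $\bar A^{\times k}$. On the event that he quits, set $m_t=\mathsf{PASS}$ for all $t\ge1$, which gives the same outcomes. The principal's seed in Round $t$ is independent of $(\theta_t,m_t)$. Conditioning on this pair yields
$$\sum_{t=1}^k\mathbb E[g(\theta_t,\omega_t)]=\frac1n\sum_{t=1}^k\mathbb E[W_g(\theta_t,m_t)].\tag{B-6}$$

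Take $g=v$. Each $\theta_t$ has law $F$ whatever the agent does, so by (B-5) the right-hand side is at most $\frac kn\,\mathbb E_{\theta\sim F}[W_v(\theta,\theta)]$. Continuing and reporting truthfully attains this bound, so $\bar A^{\times k}\in\mathcal A_k$. Taking $g=u$ and $m_t=\theta_t$ gives (B-1). $\square$

## C Additional Materials for Section B

### C.1 Relation to Earlier Proofs

Averaging outcomes over time is an old device. It is associated with the "false dynamics" of contracting with a constant type; see Baron and Besanko (1984) and Börgers (2015). Having the mechanism play on the agent's behalf is the revelation principle, as in Myerson (1981). Amin et al. (2013) combine the two ideas at point masses to prove a regret lower bound for repeated posted prices. Albert et al. (2025) recount the pricing reduction in terms of a uniformly chosen round.

These pricing arguments do not give Theorem 1 for general games. The only earlier proof of the full theorem that we know is that of Balseiro et al. (2021), and we owe its outline to them. Our $\bar A$ is their $S(A)$, and (B-3) and (B-4) are the bounds proved in Appendices A.3.1 and A.3.2 of their companion.

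What we add is to treat averaging and repetition as a single operation between arbitrary horizons, analyzed by the one identity (B-6). This removes three arguments on which their proof depends.

1. **The computation of the benchmark** (their Appendices A.3.3 and E.3). They obtain (B-2) by equating the per-round benchmark with the value of an auxiliary full-information program. One direction takes a second averaging construction. The other takes a family of $\epsilon$-optimal mechanisms with its own incentive check. Here (B-2) follows by exchanging $n$ and $k$, and no such program appears.

2. **The case analysis for single-round incentives** (their Appendix A.2). They pass between strategic incentive compatibility and a system of IC/IR constraints, treating participation, quitting and randomized participation separately. Here quitting is one more value of $m$, and (B-6) covers every strategy at once.

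3. **The separate proof that repetition preserves incentives** (their Appendix A.3.4). They argue by contradiction, isolating a profitable round and constructing a single-round deviation that simulates the preceding history. Here (B-5) holds for every pair $(\theta,m)$, so it does not matter how a message depends on the history.

### C.2 Two By-Products

**The constraint form of $\mathcal S^{\times1}$.** Let $S$ be a single-round direct mechanism, and let $S_m$ be the law of its outcome on message $m$. For $A=S$ we have $W_v(\theta,m)=\int v(\theta,\omega)\,\mathrm dS_m(\omega)$. The inequalities in (B-5) are then the usual IC constraints for $m\in\Theta$ and the IR constraints for $m=\mathsf{PASS}$. Section B.2 derives them from incentive compatibility, and (B-6) with $k=1$ derives incentive compatibility from them. Theorem 1 therefore holds equally if $\mathcal S^{\times1}$ is defined by these constraints.

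**Dropping Assumption 2.** Suppose only Assumption 1 holds, and let
$$\Delta=\sup_{F\in\mathcal F}\big\{\mathrm{OPT}(F,T)-\mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,T)]\big\}.$$
Then (B-3) is unchanged, and (B-4) becomes $R(S^{\times T})\le T\,r(S)+\Delta$. Hence every $S\in\mathcal S^{\times1}$ with $r(S)\le r^*+\epsilon/T$ satisfies $R(S^{\times T})\le\mathrm{Regret}(T)+\Delta+\epsilon$. This is the bound in Theorem 2 of Balseiro et al. (2021).
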